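# Q-learning with Rectified Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

With a lookup table, Q-learning finds the optimal action-values $q_*$ under any behavior that keeps exploring. With function approximation this guarantee is lost, even when the features represent $q_*$ exactly, and gradient corrections such as those of QRC do not restore it. We show that the gradient correction should be applied only to positive Bellman errors. The resulting algorithm, Q-learning with Rectified Corrections (QRect), has one stepsize and uses linear time and memory. We prove that it converges to $q_*$ with probability one whenever $q_*$ is linear in the features and the behavior regularly visits the extremes of the feature set. The dynamics may be stochastic, and the data may be one trajectory of an arbitrarily changing policy. With an accurate learned head, the same correction brings the non-convex squared Bellman error within a factor $O(c^2)$ of its global minimum, for linear features and wide networks, where $c$ measures coverage of one policy. Improving the order of this factor is NP-hard. Finally, in a family that includes Q-learning and residual gradients, every other weighting of the correction can fail.

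## 1. Introduction

An off-policy agent learns about one way of behaving while following another. For control, the basic guarantee is due to Watkins and Dayan (1992): tabular Q-learning converges to $q_*$ as long as every action keeps being tried in every state. The behavior may change with the estimates, and the data may be a single trajectory. One would like the same theorem with the table replaced by any features that can represent $q_*$.

For Q-learning that theorem is false. The weights can diverge (Baird, 1995) or settle at a wrong fixed point (Mehta & Meyn, 2026). Known guarantees restrict the behavior (Melo, Meyn & Ribeiro, 2008; Cai et al., 2019), require closure under Bellman backups (Munos & Szepesvári, 2008), move the solution by regularization (Zhang, Yao & Whiteson, 2021), or give only boundedness (Meyn, 2024).

Gradient TD methods (Sutton et al., 2009) removed divergence from linear prediction. Ghiassian et al. (2020) made them easier to use by regularizing the correction, and found that a heuristic control version, QRC, can outperform Q-learning. In control, however, the Bellman error is not convex, and the theory for gradient methods with general features gives stationary points (Maei et al., 2010; Dai et al., 2018; Lee & Yang, 2026). Statistical guarantees for Bellman error minimization and its variants assume a global optimizer (Antos, Szepesvári & Munos, 2008; Xie & Jiang, 2021).

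The closest earlier work is approximate linear programming, which exploits the convexity of the Bellman *inequality* (Schweitzer & Seidmann, 1985; de Farias & Van Roy, 2003; Desai, Farias & Moallemi, 2012). Given a model or simulator, it suffices to work at known states whose features generate all the others (Lakshminarayanan, Bhatnagar & Szepesvári, 2018; Zanette et al., 2019; Shariff & Szepesvári, 2020). Convex Q-learning (Lu & Meyn, 2023) is model-free and tests the inequality against non-negative functions. It converges to the solution of a relaxed program, which need not be $q_*$, and its analysis requires stationary behavior. We use ideas from all of this work.

In this paper we introduce Q-learning with Rectified Corrections (QRect). It applies the full correction to positive errors, applies none to negative errors, and regularizes only the negative side more heavily. We prove three results.

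1. QRect converges to $q_*$ under linear realizability and an exploration condition (Theorem 3.1). It needs no closure under backups, stationary behavior, target network, projection or second stepsize. We know of no earlier incremental algorithm with this guarantee.
2. Without realizability, rectified corrections approximate the global minimum of the squared Bellman error (Theorem 4.1). The order of the approximation factor is the best possible in polynomial time (Theorem 4.3).
3. Every other weighting of the correction fails on a problem with one feature, as does QRC (Theorem 5.1).

## 2. Background

We consider a Markov Decision Process with a general state space, finitely many actions in each state, and discount $\gamma\in(0,1)$. Rewards have uniformly bounded conditional second moments. On step $t$ the agent is at a state-action pair $Z_t=(S_t,A_t)$. It observes a reward $R_t$ and a next state $S'_t$, whose conditional law depends only on $Z_t$.

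The choice of $Z_t$ may depend on the entire history $\mathcal H_t$, which includes the learner's weights and random draws. A single trajectory is the case $S_{t+1}=S'_t$. We write $\mathcal F_t$ for $\mathcal H_t$ together with $Z_t$.

Action-values are approximated by $q_w(z)=w^\top x(z)$, with $x(z)\in\mathbb R^d$ and $\|x(z)\|\le1$. The set $\mathcal X$ of all feature vectors spans $\mathbb R^d$. Let $x_t=x(Z_t)$, and let $x'_t$ be the feature vector of a greedy action in $S'_t$, with $x'_t=0$ at termination. The TD error and the Bellman error are

$$
\delta_t=R_t+\gamma w_t^\top x'_t-w_t^\top x_t,\qquad
\delta_w(z)=\mathbb E\big[R+\gamma\max_a q_w(S',a)\mid z\big]-q_w(z).
$$

The problem is *realizable* if $q_*=q_{w_*}$ for some $w_*$, in which case $\delta_{w_*}=0$. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

QRC maintains a prediction $\hat\delta_t$ of the Bellman error, learned by a ridge-regularized secondary head, and updates

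$$
w_{t+1}=w_t+\alpha_t\big(\delta_tx_t-\gamma\hat\delta_tx'_t\big).\tag{1}
$$

The last term is the gradient correction. Removing it gives Q-learning, and removing only the ridge penalty gives the algorithm QC.

## 3. Q-learning with Rectified Corrections

The algorithm comes from asking when an update points toward $w_*$. Let $u=w-w_*$, and let $x'_*$ be the feature vector of an optimal action in $S'$. Comparing the two maxima gives

$$
u^\top x'_*\;\le\;\max_aq_w(S',a)-\max_aq_*(S',a)\;\le\;u^\top x'.\tag{2}
$$

Subtracting the Bellman equation for $q_*$ then shows that

$$
\mathbb E[u^\top(\gamma x'_*-x)\mid z]\;\le\;\delta_w(z)\;\le\;\mathbb E[u^\top(\gamma x'-x)\mid z].
$$

When $\delta_w(z)>0$, the upper bound says that the corrected direction $x-\gamma x'$ points toward $w_*$ on average. When $\delta_w(z)<0$, the useful bound is the lower one. It involves the unknown optimal action, and substituting the greedy action can reverse the direction.

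We therefore drop the correction for negative errors. The remaining step lowers $q_w(z)$, which is a mistake only if the optimal successor action is underestimated. Underestimates produce positive Bellman errors somewhere, and there the corrected step makes progress. So the uncorrected steps are safe if they are small enough relative to the corrected ones. Smaller steps for negative errors also appear in hysteretic Q-learning (Matignon, Laurent & Le Fort-Piat, 2007), and the asymmetry in Eq. 2 is familiar from tabular analyses (e.g., Lee, 2026).

To estimate the sign of the error, one secondary scalar $h$ is enough. It tracks the TD error on a random *cap* of the feature set,

$$
C=\{x\in\mathcal X:\omega^\top x>b\},
$$

where $\omega$ is uniform on the unit sphere and $b$ is independent and uniform on $[0,1]$. Half-space tests of a conditional mean are standard in econometrics (Escanciano, 2006).

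Time is divided into epochs $j=1,2,\dots$. An epoch ends as soon as its stepsizes sum to at least one. Each epoch begins by drawing a fresh cap and setting $h=0$. With $\psi_t=\mathbf 1\{x_t\in C\}$, the QRect updates in epoch $j$ are

$$
w_{t+1}=w_t+\alpha_t\psi_t\big(h_tx_t-\gamma h_t^+x'_t\big),\tag{3}
$$

$$
h_{t+1}=h_t+\alpha_t\big(\psi_t\delta_t-h_t^++\beta_jh_t^-\big).\tag{4}
$$

As in the original GTD algorithm (Sutton, Szepesvári & Maei, 2008), $h$ is a running average that drives the whole primary update. Its ridge coefficient is $1$ when it is positive and $\beta_j\ge1$ when it is negative. Each step takes $O(d)$ time and memory, in addition to finding the greedy action.

### 3.1 Theoretically Characterizing the QRect Update

Some exploration condition is needed, because realizability and a non-singular feature covariance do not identify the values (Amortila, Jiang & Xie, 2020).

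**Assumption 1.** There are an integer $\tau\ge1$ and a measurable function $p(C)\in[0,1]$, positive on non-empty caps, with the following property. For every $t$, every history $\mathcal H_t$ and every cap $C$, at least one of $x_t,\dots,x_{t+\tau-1}$ lies in $C$ with conditional probability at least $p(C)$.

With tabular features, this is a uniform version of the condition of Watkins and Dayan. It holds for $\epsilon$-greedy behavior with fixed $\epsilon>0$ in any finite communicating MDP, whatever the features. In a finite MDP it asks only for visits to the vertices of the convex hull of $\mathcal X$.

**Theorem 3.1 (Convergence of QRect).** *Let Assumption 1 hold. Let $\alpha_t\in(0,1]$ be non-increasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. There are constants $\kappa,\beta_0>0$, depending only on $\mathcal X,\gamma,\tau$ and $p$, such that the following hold from any $w_0$.*

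*(i) If the problem is realizable and $\beta_j=j$, then $w_t\to w_*$ with probability one.*

*(ii) The same holds for any constant $\beta_j=\beta\ge\beta_0$. If also $\alpha_t=n_0/(n_0+t)$ with $n_0>4\beta/\kappa^2$, then $\mathbb E\|w_t-w_*\|^2=O(1/t)$.*

*(iii) Without realizability, for any constant $\beta\ge\beta_0$ and every $w^\circ\in\mathbb R^d$,*

$$
\limsup_{t\to\infty}\mathbb E\|w_t-w^\circ\|^2\le\frac{501\,\beta}{\kappa^2}\,\sup_z\delta_{w^\circ}(z)^2 .
$$

The proof is in Appendix A. Part (i) has no problem-dependent parameter. Part (iii), with $w^\circ=0$, shows that the weights stay bounded in mean square however poor the features are.

The theorem does not require $h$ to predict the Bellman error accurately. The price is that $1/\kappa$ and $\beta_0$ can be exponential in $d$, because a random cap may rarely be informative. We next obtain dimension-free bounds from a stronger head.

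## 4. Rectified Corrections with a Learned Head

We now allow a head like that of QRC, together with non-linear function approximation. Let $q_w$ be bounded in $z$ and differentiable in $w$, with $\|\nabla q_w(z)\|\le1$ on a closed convex set $\mathcal W\ni w_0$. Let $\hat\delta_t$ be any square-integrable, $\mathcal F_t$-measurable prediction. Eq. 4 with input $\hat\delta_t$ comes to rest at $y_t=\hat\delta_t^+-\hat\delta_t^-/\beta$, which suggests the update

$$
w_{t+1}=\Pi_{\mathcal W}\Big[w_t+\alpha\big(y_t\nabla q_{w_t}(Z_t)-\gamma y_t^+\nabla q_{w_t}(Z'_t)\big)\Big].\tag{5}
$$

Here $Z'_t$ is the greedy pair in $S'_t$ and $\Pi_{\mathcal W}$ is Euclidean projection. If rewards and transitions are deterministic, we can take $\hat\delta_t=\delta_t$ and no head is needed.

### 4.1 A Global Bound on the Bellman Error

We compare the learner with any bounded action-value function $q^\circ$. Let $\delta^\circ$ be its Bellman error, $\pi^\circ$ a greedy policy for it, and $P^\circ$ the state-action transition operator of $\pi^\circ$. Define $M=\sum_{i\ge1}(\gamma P^\circ)^i$.

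Divide time into blocks of $\tau$ steps. Let $\mu_k$ be the average law of $Z_t$ over block $k$, conditional on the history at its start. The data *cover $\pi^\circ$ with coefficient $c\ge1$* if

$$
\|Mf\|_{L^2(\mu_k)}\le c\,\|f\|_{L^2(\mu_k)}\quad\text{for all }k\text{ and all bounded }f\ge0.\tag{6}
$$

This condition replaces Assumption 1 and concerns one policy. For example, if $\mu_k(P^\circ)^i\le K\mu_k$ for all $i$, with $K\ge1$, Jensen's inequality gives Eq. 6 with $c=\sqrt K/(1-\gamma)$.

Fix $w^\circ\in\mathcal W$. We measure the comparator's error, the head's error and the departure from linearity by

$$
L^\circ=\frac1T\sum_{t<T}\mathbb E\,\delta^\circ(Z_t)^2,\qquad
L_h=\frac1T\sum_{t<T}\mathbb E\big(\hat\delta_t-\delta_{w_t}(Z_t)\big)^2,
$$

$$
\nu=\sup_{w\in\mathcal W,\,z}\big|q^\circ(z)-q_w(z)-\nabla q_w(z)^\top(w^\circ-w)\big|.
$$

**Theorem 4.1 (Global Bellman error bound).** *Suppose Eq. 6 holds, $\beta\ge84c^2$ and $\alpha\le1/(16\tau)$. For every multiple $T$ of $\tau$,*

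$$
\frac1T\sum_{t<T}\mathbb E\Big[\big(\delta_{w_t}(Z_t)^+\big)^2+\tfrac1\beta\big(\delta_{w_t}(Z_t)^-\big)^2\Big]
\le32L^\circ+34L_h+48\nu^2+\frac{4\|w_0-w^\circ\|^2}{\alpha T}.
$$

*In particular, the average squared Bellman error is at most $\beta$ times the right-hand side.*

The proof is in Appendix B. With linear features and $q^\circ=q_{w^\circ}$, we have $\nu=0$ and may take $\mathcal W=\mathbb R^d$. In a deterministic realizable problem, the expected *total* squared TD error over an infinite lifetime is then at most $4\beta\|w_0-w_*\|^2/\alpha$.

The theorem also covers wide networks. Let $q_w(z)=n^{-1/2}\sum_{i\le n}s_i\phi(w_i^\top x(z))$, with fixed signs $s_i$ and $|\phi'|,|\phi''|\le1$. Its gradient has norm at most $1$ and its Hessian has norm at most $n^{-1/2}$. If $\mathcal W$ is a ball of radius $B$ and $q^\circ=q_{w^\circ}$, then $\nu\le2B^2/\sqrt n$.

In stochastic problems the head tracks a moving target, and ordinary online regression suffices for this.

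**Corollary 4.2 (Linear head).** *Suppose Eq. 6 holds, $\beta\ge84c^2$, and $\mathcal W$ and the rewards are bounded. Let the head be linear in bounded features and trained by least mean squares, projected onto a ball, with stepsize $T^{-1/3}$. Suppose that every $\delta_w$ with $w\in\mathcal W$ is uniformly within $\zeta_h$ of a head in that ball. With $\alpha=1/(32\lceil T^{2/3}\rceil)$, the left-hand side in Theorem 4.1 is $O(L^\circ+\nu^2+\zeta_h^2+T^{-1/3})$. The constants on the first three terms are absolute.*

Enlarging the head can only decrease $\zeta_h$, and the value class need not be closed under backups.

### 4.2 The Approximation Factor Cannot Be Improved

Consider a finite deterministic MDP with linear features and a distribution $\mu$ that covers every policy with coefficient $c$. Let $\mathrm{MSBE}(w)=\mathbb E_\mu\,\delta_w(Z)^2$. Run Eq. 5 from $w_0=0$ on independent samples from $\mu$, with $\beta=84c^2$ and $\alpha=1/16$. By Theorem 4.1, after $O(c^2B^2/\epsilon)$ steps a uniformly chosen iterate has expected MSBE at most

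$$
2688\,c^2\min_{\|w\|\le B}\mathrm{MSBE}(w)+\epsilon .
$$

Exact minimization of Bellman residuals is known to be NP-hard (Petrik & Zilberstein, 2011). The next theorem, proved in Appendix C, shows that $c^2$ is the right order for approximation.

**Theorem 4.3 (Hardness).** *Fix a rational $\gamma\in(0,1)$ and a rational $c\ge7$, and put $p_0=3\gamma^2/(3\gamma^2+c^2)$. For the problems just described, it is NP-hard to distinguish between these cases:*

*(i) some $w\in\{-1,1\}^d$ has $\mathrm{MSBE}(w)\le p_0$;*

*(ii) every $w\in\mathbb R^d$ has $\mathrm{MSBE}(w)\ge p_0\,c^2/48$.*

Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm can therefore replace $2688\,c^2$ by a factor below $c^2/48$.

## 5. Counterexamples for Other Corrections

To see which parts of the update are necessary, we weight the correction separately for each sign. For $\theta_+,\theta_-\ge0$ and $\beta\ge1$, consider the expected update

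$$
\dot w=\mathbb E_\mu\Big[\delta_w^+\,(x-\theta_+\gamma x')-\tfrac1\beta\,\delta_w^-\,(x-\theta_-\gamma x')\Big].\tag{7}
$$

At ties, $x'$ may be any mixture of greedy feature vectors. With $\beta=1$ and $\theta_+=\theta_-$, this is Baird's (1995) family, which runs from Q-learning to residual gradients. The rectified correction is $(\theta_+,\theta_-)=(1,0)$. Call a problem *simple* if it is finite, deterministic and realizable, and $\mu$ has full support.

**Theorem 5.1 (Necessity of rectification).**

*(i) If $(\theta_+,\theta_-)\ne(1,0)$, there are a simple problem with one feature and an initial weight from which Eq. 7 fails to converge to $w_*$ for every $\beta\ge1$.*

*(ii) Let $(\theta_+,\theta_-)=(1,0)$. Then $\beta>c^2/4$ is necessary and sufficient for Eq. 7 to converge to $w_*$ from every start, on every simple problem in which $\mu$ covers an optimal policy with coefficient $c$.*

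*(iii) There is a simple problem with $c^2=8$ on which the expected QRC updates converge to weights with a suboptimal greedy policy. This happens from zero primary and secondary weights, for every constant primary stepsize $\alpha\le2/3$, every ridge coefficient and every secondary stepsize.*

The proof is in Appendix D. The problem in (iii) has two non-terminal states. By (ii), the rectified expected update solves it for any $\beta>2$.

## 6. Conclusions and Discussion

In control, the sign of the Bellman error determines whether a gradient correction is safe. Keeping only the safe half gives a linear-time algorithm that converges to $q_*$ under realizability and changing behavior. With an accurate head, it also gives the best order of approximation to the squared Bellman error that is available in polynomial time.

These results have limits. They assume exploration and do not provide it. The constants in Theorem 3.1 can be very large, and the network guarantee covers only the nearly linear regime. We have not shown that QRect is as fast as Q-learning where Q-learning works, and we report no experiments.

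The theory does suggest an experiment. Ghiassian et al. (2020) found that the unregularized correction failed in Mountain Car, where rewards are negative, and helped in MinAtar, where they are non-negative. This agrees with the asymmetry proved here, although their Cart Pole results suggest that other effects matter too. Rectifying the correction in those domains would test the explanation.

## A. Convergence of QRect

We use the squared norm of the joint weights as an energy, as in saddlepoint analyses of Gradient TD (Liu et al., 2015). We first show that energy is lost whenever $h$ is non-zero, apart from one term caused by underestimation. We then show that any error in $w$ makes $h$ non-zero often enough to outweigh that term.

### A.1 Reformulating the QRect Update

Fix any $w^\circ$, and let $u_t=w_t-w^\circ$. Let $\delta_t^\circ$ be the TD error of $w^\circ$ on transition $t$, computed with its own greedy action. Put

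$$
\zeta=\sup_z|\delta_{w^\circ}(z)|,\qquad \sigma^2=\sup_z\mathbb E[(\delta^\circ_t)^2\mid Z_t=z],\qquad m(v)=\sup_{x\in\mathcal X\cup\{0\}}v^\top x .
$$

Both $\zeta$ and $\sigma$ are finite, and $m$ is non-negative and 1-Lipschitz. All iterates have finite second moments, since the updates grow at most linearly.

Let $f_t=\max_aq_{w_t}(S'_t,a)-\max_aq_{w^\circ}(S'_t,a)$. As in Eq. 2,

$$
\delta_t=\delta_t^\circ+\gamma f_t-u_t^\top x_t,\qquad -m(-u_t)\le f_t\le u_t^\top x'_t\le m(u_t).
$$

The function $\Delta_u=\delta_{w^\circ+u}-\delta_{w^\circ}$ is 2-Lipschitz in $u$, and these bounds give

$$
-u^\top x(z)-\gamma m(-u)\le\Delta_u(z)\le-u^\top x(z)+\gamma m(u).\tag{8}
$$

Within an epoch write $\beta=\beta_j$, $u_{t+1}=u_t+\alpha_tg_t$ and $h_{t+1}=h_t+\alpha_t\chi_t$. Let $D_t=(h_t^+)^2+\beta(h_t^-)^2$, so that $D_t\ge h_t^2$. The terms in $u_t^\top x_t$ cancel in the following sum:

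$$
\begin{aligned}
u_t^\top g_t+h_t\chi_t&=\psi_th_t\delta_t^\circ+\gamma\psi_t\big[h_t^+(f_t-u_t^\top x'_t)-h_t^-f_t\big]-D_t\\
&\le\psi_th_t\delta^\circ_t+h_t^-\,m(-u_t)-D_t.
\end{aligned}\tag{9}
$$

We also have

$$
\|g_t\|^2\le4D_t,\qquad\chi_t^2\le3(\delta_t^\circ)^2+12\|u_t\|^2+3\beta D_t.\tag{10}
$$

### A.2 The Constants $\kappa$ and $\beta_0$

For a non-empty cap $C$, define its margin in direction $v$ by

$$
\varphi(v,C)=\Big(\inf_{x\in C}v^\top x-\gamma m(v)\Big)^+,
$$

and set $\varphi=0$ for empty caps. Averaging over the random cap, let

$$
N(v)=\frac1{128\tau}\Big(\mathbb E_C\big[p(C)^2\varphi(v,C)^2\big]\Big)^{1/2}.
$$

The margin is 2-Lipschitz and positively homogeneous in $v$, and it is at most $m(v)$. Hence $N$ is continuous and positively homogeneous, and $N(v)\le m(v)/(128\tau)$.

Moreover, $N(v)>0$ whenever $m(v)>0$. To see this, take $\|v\|=1$ and $\eta=(1-\gamma)m(v)/4$. With positive probability, $\|\omega-v\|<\eta$ and $m(v)-2\eta<b<m(v)-\eta$. Such a cap is non-empty, and on it $v^\top x>m(v)-3\eta=\gamma m(v)+\eta$.

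Since $\mathcal X$ spans $\mathbb R^d$, every unit $v$ has $m(v)>0$ or $m(-v)>0$. By compactness, the numbers

$$
\kappa^2=\min_{\|v\|=1}\big[N(v)^2+N(-v)^2\big],\qquad
\lambda=\min\{N(v):\|v\|=1,\ m(v)\ge\kappa/6\}
$$

are positive. The second set is non-empty because $m\ge N$. Define $\beta_0=9/\lambda^2$. Then $\kappa\le1/\tau$ and $\beta_0\ge400$.

For all $\beta\ge\beta_0$ and all $u$,

$$
N(-u)^2+\frac{N(u)^2-8m(-u)^2}{\beta}\ge\frac{3\kappa^2}{4\beta}\|u\|^2.\tag{11}
$$

By homogeneity it suffices to check unit $u$. If $m(-u)<\kappa/6$, the left side is at least $(\kappa^2-8\kappa^2/36)/\beta$. Otherwise it is at least $\lambda^2-8/\beta\ge1/\beta$.

### A.3 Progress in One Epoch

**Lemma A.1.** *Suppose an epoch starts with error $u$ and stepsize $\alpha$, where $\beta\ge\beta_0$ and $\alpha\le\kappa^2/(200\beta)$. Conditional on the history before the cap is drawn, the error $u'$ at the end of the epoch satisfies*

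$$
\mathbb E\|u'\|^2\le\Big(1-\frac{\kappa^2}{2\beta}\Big)\|u\|^2+5\zeta^2+6\alpha\sigma^2.
$$

**Proof.** Until the last step we also condition on the cap $C$. All sums run over the epoch, so $1\le\sum\alpha_t\le2$. Let

$$
\mathcal D=\mathbb E\sum\alpha_tD_t,\qquad r=\max_t\|u_t-u\|.
$$

Eq. 10 and the Cauchy–Schwarz inequality give

$$
\mathbb E\,r^2\le8\mathcal D.\tag{12}
$$

*Step 1: energy.* Let $V_t=\|u_t\|^2+h_t^2$, which starts at $\|u\|^2$. We have

$$
2\zeta|h_t|\le \tfrac12D_t+2\zeta^2,\qquad 2h_t^-m(-u_t)\le \tfrac12D_t+\tfrac2\beta m(-u_t)^2.
$$

With Eqs. 9 and 10, these give

$$
\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\le\alpha_t\Big[2\zeta^2+\frac{2m(-u_t)^2}\beta-D_t\Big]+\alpha\alpha_t\big[3\sigma^2+12\|u_t\|^2+(4+3\beta)D_t\big].
$$

Sum over the epoch, using Eq. 12 and the bounds $m(-u_t)^2\le2m(-u)^2+2r^2$ and $\|u_t\|^2\le2\|u\|^2+2r^2$. The resulting coefficient of $\mathcal D$ is $-1+64/\beta+\alpha(388+3\beta)$, which is at most $-1/2$. Therefore

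$$
\mathbb E\|u'\|^2\le\|u\|^2-\frac{\mathcal D}2+\frac{8m(-u)^2}\beta+4\zeta^2+\alpha\big(6\sigma^2+48\|u\|^2\big).\tag{13}
$$

*Step 2: an error on the cap forces $\mathcal D$ to be large.* Let $\ell_t=\sum_{k>t}\alpha_k\in[0,2]$ be the stepsize remaining in the epoch. Since $h$ starts at zero, exchanging the order of summation gives $\sum\alpha_th_t=\sum\alpha_t\ell_t\chi_t$. Substituting Eq. 4,

$$
\sum\alpha_t\ell_t\psi_t\delta_t=\sum\alpha_t\big[(1+\ell_t)h_t^+-(1+\beta\ell_t)h_t^-\big].
$$

By Cauchy–Schwarz, the expectation of the right side lies between $-3\sqrt{2\beta\mathcal D}$ and $3\sqrt{2\mathcal D}$.

Define $I=\mathbb E\sum\alpha_t\ell_t\psi_t\Delta_u(Z_t)$. We have $|\mathbb E[\delta_t\mid\mathcal F_t]-\Delta_u(Z_t)|\le\zeta+2r$, and

$$
\sum\alpha_t\ell_t=\tfrac12\Big[\big(\textstyle\sum\alpha_t\big)^2-\sum\alpha_t^2\Big]\in\big[\tfrac12-\alpha,\ 2\big].
$$

By Eq. 12, $I$ differs from $\mathbb E\sum\alpha_t\ell_t\psi_t\delta_t$ by at most $2\zeta+8\sqrt{2\mathcal D}$. Treating the two signs of $I$ separately gives

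$$
(I^+)^2+\frac{(I^-)^2}\beta\le\big(2\zeta+11\sqrt{2\mathcal D}\big)^2\le8\zeta^2+484\,\mathcal D.\tag{14}
$$

*Step 3: the behavior cannot hide the error.* The weights $\alpha_t\ell_t$ are deterministic, non-increasing and at most $2\alpha$. Extend them by zero after the epoch, and split the steps from the start of the epoch into windows of length $\tau$.

By Assumption 1, each window contributes at least $p(C)$ times its smallest weight to $\mathbb E\sum\alpha_t\ell_t\psi_t$. That smallest weight is at least the average weight in the next window. Since $\alpha\tau\le1/200$,

$$
\mathbb E\sum\alpha_t\ell_t\psi_t\ge\frac{p(C)}\tau\Big(\frac12-\alpha-2\alpha\tau\Big)\ge\frac{p(C)}{4\tau}.
$$

If $\varphi(-u,C)>0$, Eq. 8 gives $\Delta_u\ge\varphi(-u,C)$ at every pair whose features lie in $C$. If $\varphi(u,C)>0$, it gives $\Delta_u\le-\varphi(u,C)$ at every such pair. These bounds are pointwise, so it does not matter which pairs in the cap the behavior visits. Hence

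$$
I^+\ge\frac{p(C)}{4\tau}\varphi(-u,C),\qquad I^-\ge\frac{p(C)}{4\tau}\varphi(u,C).
$$

*Step 4: averaging over the cap.* Insert these bounds in Eq. 14. Since $968\cdot16\le128^2$,

$$
\tfrac12\mathbb E_C\,\mathcal D\ge N(-u)^2+N(u)^2/\beta-\zeta^2.
$$

Combine this with Eqs. 13 and 11, and use $48\alpha\le\kappa^2/(4\beta)$. ∎

### A.4 Main Proof

Let epoch $j$ start at time $t_j$. Write $U_j=\|u_{t_j}\|^2$ and $a_j=\alpha_{t_j}$. The stepsizes in epoch $j$ sum to at least one and are each at least $a_{j+1}$, so their squares sum to at least $a_{j+1}$. Thus $\sum_ja_j<\infty$. As $a_j$ is non-increasing, it follows that $ja_j\to0$.

Lemma A.1 therefore applies to all sufficiently late epochs, both for $\beta_j=j$ and for constant $\beta\ge\beta_0$.

**Convergence with probability one.** Take $w^\circ=w_*$, so that $\zeta=0$. We use the theorem of Robbins and Siegmund (1971). If non-negative adapted sequences satisfy $\mathbb E[U_{j+1}\mid\text{past}]\le U_j-X_j+Y_j$ with $\sum Y_j<\infty$, then almost surely $U_j$ converges and $\sum X_j<\infty$.

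By Lemma A.1, $U_j$ converges and $\sum_jU_j/\beta_j<\infty$. Since $\sum_j1/\beta_j=\infty$, the limit is zero.

Taking expectations in the lemma also gives $\sum_j\mathbb EU_j/\beta_j<\infty$. Summing Eq. 13 over epochs then gives $\sum_j\mathbb E\,\mathcal D_j<\infty$. By Eq. 12, $\sum_j\mathbb E\,r_j^2<\infty$, so the movement within an epoch tends to zero almost surely. Thus $w_t\to w_*$. This proves (i) and the first claim in (ii).

**Mean-square bounds.** The left side of Eq. 13 is non-negative, so $\mathcal D\le3\|u\|^2+8\zeta^2+12\alpha\sigma^2$. With Eq. 12, every $t$ in a late epoch $j$ satisfies

$$
\mathbb E\|u_t\|^2\le50\,\mathbb EU_j+128\zeta^2+192a_j\sigma^2.\tag{15}
$$

For constant $\beta$, Lemma A.1 gives $\limsup_j\mathbb EU_j\le10\beta\zeta^2/\kappa^2$. Eq. 15 then proves (iii).

For the rate, let $\zeta=0$ and $\alpha_t=n_0/(n_0+t)$. Comparing an epoch's stepsize sum with an integral gives $a_j/a_{j+1}\le e^{2/n_0}$. Hence

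$$
\frac{\mathbb EU_{j+1}}{a_{j+1}}\le e^{2/n_0}\Big(e^{-\kappa^2/(2\beta)}\frac{\mathbb EU_j}{a_j}+6\sigma^2\Big).
$$

When $n_0>4\beta/\kappa^2$, this recursion keeps $\mathbb EU_j/a_j$ bounded. Eq. 15 now gives $\mathbb E\|u_t\|^2=O(\alpha_t)=O(1/t)$. ∎

## B. Bellman Error with a Learned Head

The proof tracks the distance to a comparator, as Schapire and Warmuth (1996) did for prediction.

### B.1 Two Inequalities

Let $e_w=q_w-q^\circ$, $\Delta_w=\delta_w-\delta^\circ$ and $Y_w=-\gamma P^\circ e_w$. Comparing maxima as in Eq. 2 gives

$$
\mathbb E[e_w(z)-\gamma e_w(Z')\mid z]\le-\Delta_w(z),\qquad-e_w\le\Delta_w+Y_w.\tag{16}
$$

Applying $\gamma P^\circ$ to the second inequality gives $Y_w\le\gamma P^\circ(\Delta_w^++Y_w)$. Since $Y_w$ is bounded and $\gamma<1$, iterating yields

$$
Y_w\le M\Delta_w^+.\tag{17}
$$

### B.2 Proof of Theorem 4.1

Let $g_t$ be the direction in Eq. 5, and define

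$$
D_t=(\hat\delta_t^+)^2+\tfrac1\beta(\hat\delta_t^-)^2,\qquad\xi_t=\hat\delta_t-\Delta_{w_t}(Z_t),\qquad Y_t=Y_{w_t}(Z_t)^+.
$$

Then $y_t\hat\delta_t=D_t$, $|y_t|\le\sqrt{D_t}$, $y_t^-\le\sqrt{D_t/\beta}$ and $\|g_t\|^2\le4D_t$.

At every pair, $(w_t-w^\circ)^\top\nabla q_{w_t}$ is within $\nu$ of $e_{w_t}$. By Eq. 16,

$$
\begin{aligned}
\mathbb E[(w_t-w^\circ)^\top g_t\mid\mathcal F_t]&\le-y_t\Delta_{w_t}(Z_t)+y_t^-Y_t+2\nu|y_t|\\
&\le-D_t+\sqrt{D_t}\big(|\xi_t|+2\nu+Y_t/\sqrt\beta\big)\\
&\le-\tfrac12D_t+\tfrac32\big(\xi_t^2+4\nu^2+Y_t^2/\beta\big).
\end{aligned}
$$

Projection does not increase the distance to $w^\circ$. Expanding $\|w_{t+1}-w^\circ\|^2$, summing over $t<T$ and using $4\alpha\le1/4$ gives

$$
\tfrac34\sum\mathbb ED_t\le\frac{\|w_0-w^\circ\|^2}\alpha+\sum\mathbb E\Big[3\xi_t^2+12\nu^2+\frac{3Y_t^2}\beta\Big].\tag{18}
$$

It remains to bound $Y_t$. Let $\bar w$ be the weights at the start of the block containing $t$, and let $r_t=\|w_t-\bar w\|$. By Cauchy–Schwarz, each block satisfies

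$$
\sum r_t^2\le4\alpha^2\tau^2\sum D_t\le\tfrac1{64}\sum D_t.\tag{19}
$$

Since $q_w$ is 1-Lipschitz in $w$, Eq. 17 gives

$$
Y_t\le(M\Delta_{\bar w}^+)(Z_t)+r_t,\qquad\Delta_{\bar w}^+(Z_t)\le\sqrt{D_t}+|\xi_t|+2r_t.
$$

The function $\Delta_{\bar w}^+$ is determined at the start of the block, so Eq. 6 applies to it. Using $c\ge1$ and Eq. 19,

$$
\sum\mathbb EY_t^2\le c^2\sum\mathbb E\big[6D_t+6\xi_t^2+26r_t^2\big]\le c^2\sum\mathbb E\big[7D_t+6\xi_t^2\big].
$$

Substitute this in Eq. 18 and use $\beta\ge84c^2$. The average of $\mathbb E\xi_t^2$ is at most $2L_h+2L^\circ$. So $\bar D=\frac1T\sum\mathbb ED_t$ satisfies

$$
\bar D\le\frac{2\|w_0-w^\circ\|^2}{\alpha T}+16L^\circ+16L_h+24\nu^2.\tag{20}
$$

The map $\delta\mapsto\delta^+-\delta^-/\sqrt\beta$ is 1-Lipschitz. The left side of the theorem is therefore at most $2\bar D+2L_h$, which completes the proof. ∎

### B.3 Proof of Corollary 4.2

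Let $\eta=T^{-1/3}$ and $n=\lceil T^{2/3}\rceil$, with $T$ large enough that $\alpha\le1/(16\tau)$. Divide time into stretches of $n$ steps, the last possibly shorter. In a stretch starting at $\bar w$, let $\bar\delta$ be a head within $\zeta_h$ of $\delta_{\bar w}$.

Expanding the squared distance between the current head weights and those of $\bar\delta$ gives the usual online gradient bound over the stretch:

$$
\sum\big[(\hat\delta_t-\delta_t)^2-(\bar\delta(Z_t)-\delta_t)^2\big]\le O(1/\eta+\eta n).
$$

Both predictions are $\mathcal F_t$-measurable. After taking expectations, we may therefore replace $\delta_t$ by its conditional mean $\delta_{w_t}(Z_t)$. Also

$$
(\bar\delta(Z_t)-\delta_{w_t}(Z_t))^2\le2\zeta_h^2+8\|w_t-\bar w\|^2.
$$

The first inequality of Eq. 19, with $n$ in place of $\tau$, now gives $L_h\le2\zeta_h^2+\bar D/32+O(T^{-1/3})$. Substitute this in Eq. 20 and move $\bar D/2$ to the left. This bounds $\bar D$, and hence $L_h$, by the stated order. ∎

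## C. Hardness of Approximation

We prove Theorem 4.3 from a result of Håstad (2001). For formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $1/16$ of the clauses.

Take a formula with $d$ variables and $n$ clauses. Give the literal for variable $i$ the $i$-th unit vector as its features, and give its negation the negative of that vector. For each clause create two states:

- The first has one action, with features $0$ and reward $-\gamma$. It leads to the second state and has mass $(1-p_0)/n$ under $\mu$.
- The second has one terminating action for each literal $\ell$ of the clause, with features $x_\ell$, reward $0$ and mass $p_0/(3n)$.

For any policy, $Mf$ vanishes at second states. At a first state it is $\gamma$ times the policy's average of $f$ over the three literals. Hence

$$
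\|Mf\|_\mu^2\le\frac{3\gamma^2(1-p_0)}{p_0}\|f\|^2_\mu=c^2\|f\|_\mu^2.
$$

The Bellman error is $\gamma(\max_\ell w^\top x_\ell-1)$ at a first state and $-w^\top x_\ell$ at a literal. A satisfying assignment, written as $w\in\{-1,1\}^d$, therefore has $\mathrm{MSBE}(w)=p_0$.

In the other case, take any $w$ and set variable $i$ to true when $w_i>0$. Every falsified clause has $\max_\ell w^\top x_\ell\le0$. So $\mathrm{MSBE}(w)\ge\gamma^2(1-p_0)/16=p_0c^2/48$. ∎

## D. Necessity of Rectification

The counterexamples for Theorem 5.1 use two problems with one feature. Features may exceed one here, since rescaling them only rescales the weights and the stepsize.

In the *chain*, a pair $z_0$ with feature $1$ leads to a terminating pair $z_1$ with feature $k/\gamma$, where $k>0$. Rewards are zero, so $w_*=0$.

The *fork* adds a second terminating action $z_2$ beside $z_1$, with feature and reward $0$. The other rewards are chosen to give a specified $w_*$. We write $\mu_i>0$ for the mass of $z_i$.

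**Part (i), case $\theta_+\ne1$.** Use the chain with $k$ strictly between $1$ and $1/\theta_+$, where $1/0=\infty$. Then $(k-1)(1-\theta_+k)>0$. On the half-line $(k-1)w>0$ the error at $z_0$ is positive, and

$$
\dot w/w\ge\mu_0(k-1)(1-\theta_+k)-\mu_1k^2/\gamma^2.
$$

This is positive for small $\mu_1$, so the weight diverges for every $\beta\ge1$.

**Part (i), case $\theta_->0$.** Use the fork with $\theta_-k>1$. Give $z_0$ and $z_1$ the rewards $-1$ and $-k/\gamma$, so that $w_*=-1$. For small $w>0$, the action $z_1$ is greedy and the errors at $z_0$ and $z_1$ are negative. As $w\downarrow0$,

$$
\beta\dot w\to\mu_0(\theta_-k-1)-\mu_1k^2/\gamma^2.
$$

This is positive for small $\mu_1/\mu_0$. A trajectory starting at $w>0$ therefore stays positive for every $\beta$.

**Part (ii), sufficiency.** Apply Eqs. 16 and 17 with $q^\circ=q_*$, followed by Eq. 6:

$$
(w-w_*)^\top\dot w\le-\|\delta_w^+\|_\mu^2-\tfrac1\beta\|\delta_w^-\|^2_\mu+\tfrac c\beta\|\delta_w^+\|_\mu\|\delta_w^-\|_\mu.
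$$

The right side is a negative definite quadratic form when $\beta>c^2/4$. The Bellman contraction gives $\|\delta_w\|_\infty\ge(1-\gamma)\|q_w-q_*\|_\infty$. Since $\mu$ has full support and the features span $\mathbb R^d$, $\|\delta_w\|_\mu$ is at least a positive multiple of $\|w-w_*\|$. So $w\to w_*$ exponentially fast.

**Part (ii), necessity.** Use the chain with $k=2$ and $\gamma^2\mu_0/\mu_1=c^2$, which has coverage coefficient $c$. For $w<0$,

$$
\dot w=\frac{\mu_1}{\gamma^2}\Big(\frac{c^2}\beta-4\Big)w.
$$

When $\beta\le c^2/4$, the weight does not converge to zero.

**Part (iii).** Use the fork with $k=2$ and $\gamma^2\mu_0/\mu_1=8$. Give $z_0$ and $z_1$ the rewards $-1$ and $2/\gamma$. Then $w_*=1$, the optimal action is $z_1$, and $c^2=8$.

The correction in Eq. 1 vanishes on the first step, because the head is zero. It also vanishes whenever $w<0$, because the greedy action is then $z_2$ and $x'=0$. In both cases the expected update direction is

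$$
\mathbb E_\mu[\delta_wx]=-\mu_0(1+w)+\frac{4\mu_1}{\gamma^2}(1-w)=-\frac{\mu_0}2(1+3w).
$$

For $\alpha\le2/3$, the iterates decrease from $0$ to $-1/3$, whatever the head learns. The limiting greedy policy takes $z_2$, with reward $0$, in place of $z_1$, with reward $2/\gamma$. ∎
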